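\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\G}{\mathcal G}
\newcommand{\Rate}{\mathcal R}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\hF}{\widehat F}
\newcommand{\tF}{\widetilde F}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Minimax Window-Averaged Local Regret of\\ Online Non-Convex Bilevel Optimization under Variation Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jia, Wang and Chen proved two guarantees for online non-convex bilevel optimization: standard local regret $O(1+V_T)$, and window-averaged local regret $O(T/W^2)$ when the inner solutions stay in a set of constant diameter $D$. We show that these are extreme cases of one minimax rate, which can be polynomially smaller than both. For unconstrained problems and non-degenerate windows, the rate is
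\[
\Theta\Big(\frac{1+V_T}{W^2}+\min\Big\{\frac{\sqrt{TH_{2,T}}}{W}+H_{2,T},\ \frac{(D+D^2)T}{W^2},\ T\Big\}\Big).
\]
Here $V_T$ and $H_{2,T}$ measure the variation of the objective and of the inner solution, and $D=\infty$ is allowed. We also determine the rate over general convex domains, which is different. One deterministic algorithm attains both rates without knowing $V_T$, $H_{2,T}$ or $D$. The lower bounds hold in constant dimension, for all randomized learners with full knowledge of the past. For bounded $D$, we further determine the optimal deterministic regret with $K$ iterations per round, for every $K\gtrsim\log T$.
\end{abstract}

\section{Introduction}

In online bilevel optimization (OBO), a learner commits to a point $x_t\in\X\subseteq\R^{d_1}$ in round $t=1,\dots,T$ and then sees the problem
\begin{equation}\label{eq:obo}
\min_{x\in\X}F_t(x):=f_t(x,y_t^*(x)),\qquad y_t^*(x):=\mathop{\rm argmin}_{y\in\R^{d_2}}g_t(x,y).
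\end{equation}
The function $f_t$ may be non-convex, while $g_t$ is strongly convex in $y$. Local regret is the sum of the squared stationarity errors of the decisions. Its window-averaged version measures stationarity for a weighted average of the last $w$ problems, with weights $1,\eta,\dots,\eta^{w-1}$ of total mass $W$.

The best known bounds are the two main results of Jia, Wang and Chen~\cite{jia}. For $w=1$, their algorithm AOBO has regret $O(1+V_T)$ (their Theorem~3.1). For general $w$, their algorithm WOBO has regret $O(T/W^2)$, provided that all inner solutions lie in a set of constant diameter $D$ (their Theorem~4.2). The first bound gains nothing from a window, and the second gains nothing from slow variation. Their lower bound $\Omega(T/W^2)$ uses an instance with $V_T=\Theta(T)$, so it leaves open whether the two gains can be combined.

We determine how they combine. Suppose that $V_T\le V$ and $H_{2,T}\le H$, with the variations defined in~\eqref{eq:var}, and put
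\begin{equation}\label{eq:rate}
\Delta:=\min\big\{D,\ W,\ (W-1)\sqrt{H/T}\big\},\qquad
\Rate_\Lambda:=\frac{1+\min\{T,\ \Lambda(V+T\Delta)\}+T\Delta^2}{W^2}.
\end{equation}
When $w=1$ or $\eta\ge1/2$, the minimax regret is $\Theta(\Rate_1)$ for unconstrained problems and $\Theta(\Rate_W)$ over all convex domains. The upper bounds hold for every window. Both rates are $O(1+V)$ when $w=1$ and $O(T/W^2)$ when $D=O(1)$, so they contain both regret bounds of~\cite{jia}. They can also be far smaller. For example, take $\X=\R^{d_1}$, $H=0$, $V=\sqrt T$ and $W=T^{1/4}$. Then $1+V$ and $T/W^2$ have order $\sqrt T$, whereas $\Rate_1=O(1)$.

The terms in $\Delta$ have no single-level counterpart. Drift of the inner solution costs no regret when $w=1$. Once the inner functions are averaged, it forces regret on every learner, even if $F_t\equiv0$ in all rounds. Table~\ref{tab} summarizes the results.

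\begin{table}[t]
\centering\small
\caption{Bounds on the regret~\eqref{eq:reg}. A pass evaluates the window at one point, and $\mathcal U$ is defined in~\eqref{eq:U}. Pass counts are averages per round, with $H=O(T)$. One may take $\Lambda=1$ if $\X=\R^{d_1}$, and $\Lambda=W$ in general.}\label{tab}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|c|}
\hline
Algorithm & Setting & Passes & Regret & Theorem\\ \hline
AOBO~\cite{jia} & $w=1$ & $O(\log T)$ & $O(1+V)$ & 3.1 of \cite{jia}\\
WOBO-SL~\cite{jia} & $D=O(1)$ & $O(1)$ & $O(T/W)$ & 4.4 of \cite{jia}\\
WOBO~\cite{jia} & $D=O(1)$ & $O(W)$ & $O(T/W^2)$ & 4.2 of \cite{jia}\\ \hline
Algorithm~\ref{alg} & any $w,D$ & $O(W^2+\log T)$ & $O(\Rate_\Lambda)$ & \ref{thm:up}\\
Lower bound, randomized & any $w,D$ & unlimited & $\Omega(\Rate_\Lambda)$ & \ref{thm:low}\\ \hline
Algorithm~\ref{alg} & any $w,D$ & $O(K+\log T)$ & $O(\Rate_\Lambda+\mathcal U/K)$ & \ref{thm:upK}\\
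Lower bound, deterministic & $\Delta=O(1)$ & $K$ & $\Omega(\Rate_\Lambda+\mathcal U/K)$ & \ref{thm:lowK}\\ \hline
\end{tabular}
\end{table}

\subsection{Related Work}

\textbf{Bilevel Optimization.} The regularity of $y_t^*$ and $F_t$ is classical; see Ghadimi and Wang~\cite{gw}. Dagr\'eou et al.~\cite{soba} update the outer variable, the inner variable and the linear-system variable together. WOBO uses such an iteration, and so do we.

\textbf{Online Non-Convex Optimization.} Hazan, Singh and Zhang~\cite{hazan} introduced window-averaged local regret and proved the worst-case rate $\Theta(T/w^2)$. Hallak, Mertikopoulos and Cevher~\cite{hmc} bounded it through the differences $\nabla f_t-\nabla f_{t-w}$. This is the closest variation-dependent result we know. It is single-level, and it compares functions that are a whole window apart. Without a window, Guan, Zhou and Liang~\cite{guan} obtained the rate $\Theta(1+V_T)$, and Hallak~\cite{hallak} studied an unsquared regret under gradient variation.

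We use three older ideas. Forecasting the next loss by the last one comes from optimistic online learning~\cite{chiang,rs}. Bounding a derivative through function values and curvature is Landau's inequality~\cite{landau}. Cancelling losses in pairs, in a lower bound, is a device of~\cite{hazan}.

\textbf{Online Bilevel Optimization.} For other notions of window averaging, Tarzanagh et al.~\cite{oagd} proved the bound $O(T/W+H_{1,T}+H_{2,T})$, where $H_{1,T}$ is the unsquared analogue of $H_{2,T}$. Lin et al.~\cite{sobow} and Bohne et al.~\cite{obbo} proved $O(T/W+V_T+H_{2,T})$. Nazari et al.~\cite{sogd} treated stochastic feedback without a window, and Jia and Chen~\cite{jc} avoided Hessian-vector products. We use the regret of~\cite{jia}, which averages both levels.

\section{Preliminaries}

\subsection{Notations and Assumptions}

Norms are Euclidean or operator norms, and $\mathcal P_S$ is the projection onto $S$. The set $\X$ is closed and convex. We use the assumptions of~\cite{jia}. Lipschitz conditions are joint in $(x,y)$, and a Lipschitz constant of a differentiable map also bounds its derivative.

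\begin{assumption}\label{a1}
Each $g_t(x,\cdot)$ is $\mu_g$-strongly convex.
\end{assumption}
\begin{assumption}\label{a2}
The maps $f_t$, $\nabla f_t$ and $\nabla_yg_t$ have Lipschitz constants $L_{f,0}$, $L_{f,1}$ and $L_{g,1}$. The maps $\nabla^2_{xy}g_t$ and $\nabla^2_{yy}g_t$ have Lipschitz constant $L_{g,2}$.
\end{assumption}
\begin{assumption}\label{a3}
$|F_t(x)|\le Q$ for all $t$ and all $x\in\X$.
\end{assumption}

We let $D\in[0,\infty]$ bound the diameter of $\{y_t^*(x):t\le T,\ x\in\X\}$. The window analysis in~\cite{jia} has a fourth assumption, $D<\infty$, which we do not need. Put $\kappa=L_{g,1}/\mu_g$. The letters $c,C$ and the symbols $O,\Omega$ hide only the constants in Assumptions~\ref{a1}--\ref{a3} and the parameter $\gamma$ below. Iteration counts also treat the initial distance $\|y_1-y_1^*(x_1)\|$ as a constant.

\subsection{Online Bilevel Optimization}

The variation of the environment is measured by
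\begin{equation}\label{eq:var}
V_T=\sum_{t=2}^T\sup_{x\in\X}|F_t(x)-F_{t-1}(x)|,\qquad
H_{2,T}=\sum_{t=2}^T\sup_{x\in\X}\|y_t^*(x)-y_{t-1}^*(x)\|^2 .
\end{equation}
An instance is \emph{admissible} for $(V,H,D)$ if it satisfies Assumptions~\ref{a1}--\ref{a3}, the bounds $V_T\le V$ and $H_{2,T}\le H$, and the diameter bound $D$.

Call a pair $(f,g)$ \emph{regular} if it satisfies Assumptions~\ref{a1} and~\ref{a2}. For a probability vector $q$ on the rounds, the pair $(\sum_sq_sf_s,\sum_sq_sg_s)$ is regular. We denote its inner solution by $y_q^*$ and its objective, formed as in~\eqref{eq:obo}, by $F_q$. For $s\le0$ we set $f_s=0$ and $g_s=g_1$. The second convention keeps the first window averages $\mu_g$-strongly convex, as the analysis in~\cite{jia} requires.

\begin{definition}[Window-averaged bilevel local regret~\cite{jia}]
Let $1\le w\le T$, $\eta\in(0,1]$ and $W=\sum_{i=0}^{w-1}\eta^i$. Let $\pi_t$ give mass $\pi_{t,t-i}=\eta^i/W$ to round $t-i$ for $0\le i<w$, and put $\hF_t=F_{\pi_t}$. For a fixed $\gamma>0$,
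\begin{equation}\label{eq:reg}
\Reg_w(T)=\sum_{t=1}^T\|\G(x_t,\nabla\hF_t(x_t))\|^2,\qquad
\G(x,\xi)=\frac{x-\mathcal P_\X(x-\gamma\xi)}{\gamma}.
\end{equation}
\end{definition}

The case $w=1$ is the standard local regret. The map $\G(x,\cdot)$ is $1$-Lipschitz and vanishes at $0$. Its norm is non-increasing in $\gamma$ \cite[Theorem~10.9]{beck}, so it suffices to prove upper bounds for small $\gamma$.

\subsection{Hypergradient-Based Iterations}

Let $\mathcal V=\{v\in\R^{d_2}:\|v\|\le L_{f,0}/\mu_g\}$. For a regular pair and $z=(x,y,v)\in\X\times\R^{d_2}\times\mathcal V$, define
\[
G(z)=(G^x,G^y,G^v)(z)=\big(\nabla_xf-\nabla^2_{xy}g\,v,\ \ \nabla_yg,\ \ \nabla^2_{yy}g\,v-\nabla_yf\big).
\]
With derivatives taken at $(x,y^*(x))$, put $v^*(x)=(\nabla^2_{yy}g)^{-1}\nabla_yf\in\mathcal V$. Implicit differentiation gives the Jacobian $J(x)=-(\nabla^2_{yy}g)^{-1}(\nabla^2_{xy}g)^\top$ of $y^*$, and
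\[
G(x,y^*(x),v^*(x))=(\nabla F(x),0,0).
\]
In particular $\|J\|\le\kappa$. Products of bounded Lipschitz maps are Lipschitz. Hence one constant $L\ge\max\{1,\mu_g\}$ is a Lipschitz constant of $G$, $(y^*,v^*)$, $J$, $F$ and $\nabla F$, for all regular pairs.

A \emph{pass} selects one point $z$. It returns there the values, gradients and Hessian-vector products of the functions revealed so far. Our algorithm uses at most $w$ pairs in a pass, so its passes cost $O(w)$ individual queries, like an iteration of WOBO.

\section{Online Bilevel Optimization with Variation Budgets}\label{sec:3}

\subsection{Optimistic Window-Averaged Bilevel Optimizer}

WOBO plays an approximately stationary point of the previous window objective. However, the learner already knows all of the next window except its newest member. We replace that member by the last problem observed. Let $\one_s$ be the unit mass at round $s$, and define the \emph{forecast}
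\[
\widetilde\pi_t=\pi_t+\frac{\one_{t-1}-\one_t}{W},\qquad \tF_t=F_{\widetilde\pi_t}.
\]
It involves only rounds before $t$, and $\tF_1\equiv0$.

An \emph{inner step} keeps $x$ fixed and sets
\[
y^+=y-\alpha G^y(z),\qquad v^+=\mathcal P_{\mathcal V}(v-\beta G^v(z)).
\]
A \emph{joint step} makes the same updates and also sets $x^+=\mathcal P_\X(x-\gamma G^x(z))$. The step sizes are
\begin{equation}\label{eq:steps}
\alpha=\frac{\mu_g^3}{2L^4},\qquad \beta=\frac{\mu_g^2}{L^2}\,\alpha,\qquad \gamma\le\frac{\alpha^2}{8}.
\end{equation}
The algorithm monitors the two computable residuals
\[
r(z)=\|(G^y,G^v)(z)\|,\qquad \mathcal C(z)=\|\G(x,G^x(z))\|^2+r(z)^2 .
\]

\begin{algorithm}[t]
\caption{Optimistic Window-averaged Bilevel Optimizer}\label{alg}
\textbf{Input}: $z=(x_1,y_1,0)$, step sizes~\eqref{eq:steps}, an integer $K\ge1$, a tolerance $\delta\in(0,1]$.
\begin{algorithmic}[1]
\FOR{$t=1$ to $T$}
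\STATE Play $x_t$ and observe $(f_t,g_t)$. Let $G$, $r$, $\mathcal C$ refer to the mixture $\widetilde\pi_{t+1}$.
\WHILE{$r(z)>\delta$}
\STATE Apply an inner step to $z$.
\ENDWHILE
\STATE From $z^0=z$, compute $z^1,\dots,z^K$ by joint steps.
\STATE Let $x_{t+1}$ be the $x$-part of a minimizer of $\mathcal C$ over $z^0,\dots,z^K$, and set $z\leftarrow z^K$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:up}
Run Algorithm~\ref{alg} with $K=\lceil W^2\rceil$ and $\delta=T^{-1/2}$. On every instance admissible for $(V,H,D)$,
\[
\Reg_w(T)\le C\,\Rate_1\quad\text{if }\X=\R^{d_1},\qquad\qquad
\Reg_w(T)\le C\,\Rate_W\quad\text{for every }\X .
\]
Each round uses $O(W^2+\log(T+H))$ passes.
\end{theorem}

The main difficulty is that $\hF_t$ is not the average of the objectives $F_s$, since averaging the $g_s$ moves the inner solution. Lemma~\ref{lem:mix} bounds this discrepancy and its derivative. Its bounds carry the weight $1/W$ of the newest problem, and they involve no variation of gradients or Hessians. The next theorem shows that every resulting term is needed.

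\begin{theorem}\label{thm:low}
Let the constants in Assumptions~\ref{a1}--\ref{a3} be positive, with $L_{g,1}\ge2\mu_g$. Suppose that $w=1$ or $\eta\ge1/2$, and fix any $V,H,D$. Consider any randomized learner that knows the whole functions $(f_s,g_s)_{1\le s<t}$ when it chooses $x_t$. There is a fixed admissible instance with $\X=\R$ and $d_2=2$ on which
\[
\mathbb E\,\Reg_w(T)\ge c\,\Rate_1 .
\]
There is also one with $\X\subseteq\R$ a closed interval, possibly unbounded, and $d_2=2$, on which $\mathbb E\,\Reg_w(T)\ge c\,\Rate_W$.
\end{theorem}

The lower bounds in~\cite{jia} apply to linear-span algorithms, in dimension $\Omega(1+V_T)$ or $\Omega(T)$. Theorem~\ref{thm:low} has neither restriction.

\begin{remark}[Domains]
The factor $W$ between the two rates comes from thin domains. Suppose that $\X$ has diameter at most $R$ and contains a ball of radius $R'>0$. Then the bound $C\Rate_1$ still holds, with $C$ depending also on $R$ and $R'$. See the end of the proof of Lemma~\ref{lem:forecast}.
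\end{remark}

\begin{remark}[Why a forecast is needed]
Sending the tolerance of WOBO to zero does not give Theorem~\ref{thm:up}. Take $\X=\R$, $\eta=1$, $T\ge2w$, $g_t=\mu_g\|y\|^2/2$, and
\[
f_t=c\lambda^2\cos(x/\lambda-t/W),\qquad \lambda^2=\min\{1,WV/T\}.
\]
Then $V_T\le V$ and $H_{2,T}=0$. For $t\ge w$ we have $\hF_t=cA\lambda^2\cos(x/\lambda-t/W+\theta)$, where $Ae^{\mathrm i\theta}=W^{-1}\sum_{j<w}e^{\mathrm ij/W}$ and $A\ge\cos1$. At every stationary point of $\hF_t$, therefore, $|\hF_{t+1}'|=cA\lambda\sin(1/W)$. Playing such points costs $\Omega(\min\{T,WV\}/W^2)$. For $1\le V\le T/W$, this is $W$ times the minimax rate.
\end{remark}

\section{Online Bilevel Optimization with Fewer Iterations}\label{sec:4}

For smaller $K$, the regret also depends on how far the window objective moves in total. Lemma~\ref{lem:move} bounds this movement by a constant times
\begin{equation}\label{eq:U}
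\mathcal U:=\min\{1+V,\ T/W\}+T\Delta/W ,
\end{equation}
whenever $\Delta<W$.

\begin{theorem}\label{thm:upK}
Let $\Lambda=1$ if $\X=\R^{d_1}$, and $\Lambda=W$ otherwise. For all $K$ and $\delta$, on every admissible instance, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:general}
\Reg_w(T)\le C\Big(\Rate_\Lambda+\frac{\mathcal U+\delta^2T}{K}\Big).
\end{equation}
Each round uses $O(K+\log((2+D')/\delta))$ passes, where $D'=\min\{D,\sqrt{TH}\}$.
\end{theorem}

Both main results of~\cite{jia} follow, including their costs. The choice $w=K=1$, $\delta=T^{-1/2}$ gives regret $O(1+V_T)$ with $O(T\log(2+T+H_{2,T}))$ queries. For $D=O(1)$, the choice $K=\lceil W\rceil$, $\delta=W^{-1/2}$ gives regret $O(T/W^2)$ with $O(WT)$ passes.

\begin{theorem}\label{thm:lowK}
Under the conditions of Theorem~\ref{thm:low}, let $K\ge1$ be an integer. Every deterministic learner that accesses the functions through at most $KT$ passes has an admissible unconstrained instance on which
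\[
\Reg_w(T)\ge\frac cK\Big(\min\{1+V,\ T/W\}+\frac{T\min\{1,\Delta\}}{W}\Big).
\]
\end{theorem}

Since $\mathcal U\ge1$, the tolerance $\delta=T^{-1/2}$ makes the term $\delta^2T$ in~\eqref{eq:general} harmless. Thus, for $D=O(1)$ and $K\ge C\log(2T)$, the deterministic minimax regret with $K$ passes per round is $\Theta(\Rate_\Lambda+\mathcal U/K)$. The case $V=H=0$ shows that the $W^2$ passes in Theorem~\ref{thm:up} cannot be reduced by a deterministic method.

\section{Conclusion and Discussion}

We have determined the minimax window-averaged bilevel local regret as a function of $T$, $W$, $V_T$, $H_{2,T}$ and $D$. The bounds $O(1+V_T)$ and $O(T/W^2)$ are special cases. The dependence on the condition number is not optimized, and our lower bounds do not cover $w\ge2$ with $\eta<1/2$, where $W<2$. The iteration trade-off is shown to be tight only for deterministic learners and bounded $\Delta$.

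\appendix

\section{Proofs of Section~\ref{sec:3}}

Section~\ref{sec:lem} analyzes one iteration, the mixture of two bilevel problems, and the forecast. Sections~\ref{sec:up} and~\ref{sec:low} prove the upper and lower bounds.

\subsection{Preliminary Lemmas}\label{sec:lem}

The first lemma is a standard potential argument, included for completeness.

\begin{lemma}\label{lem:step}
For a regular pair, let $E(z)=\|(y,v)-(y^*(x),v^*(x))\|$. Put $m=\mu_g^3/(2L^2)$ and $\theta=\alpha m/2\in(0,1)$.
\begin{enumerate}
\item[(i)] We have $mE(z)\le r(z)\le LE(z)$ and $\|\G(x,\nabla F(x))\|^2\le C\,\mathcal C(z)$.
\item[(ii)] An inner step gives $E(z^+)\le(1-\theta)E(z)$. A joint step gives $E(z^+)\le(1-\theta)E(z)+L\|x^+-x\|$.
\item[(iii)] A joint step gives $F(x^+)+E(z^+)^2\le F(x)+E(z)^2-c\,\mathcal C(z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $E=E(z)$. The Lipschitz continuity of $G$ gives $r(z)\le LE$ and $\|G^x(z)-\nabla F(x)\|\le LE$. Strong convexity gives $\ip{G^y}{y-y^*}\ge\mu_g\|y-y^*\|^2$ and
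\[
\ip{G^v}{v-v^*}\ge\mu_g\|v-v^*\|^2-L\|y-y^*\|\|v-v^*\|
\ge\frac{\mu_g}2\|v-v^*\|^2-\frac{L^2}{2\mu_g}\|y-y^*\|^2 .
\]
So the vector $A=(G^y,\mu_g^2L^{-2}G^v)$ satisfies $\ip{A}{(y-y^*,v-v^*)}\ge mE^2$ and $\|A\|\le r(z)$. This proves $mE\le r(z)$. The rest of (i) follows because $\G(x,\cdot)$ is $1$-Lipschitz.

An inner step moves $(y,v)$ by $-\alpha A$ and projects onto a convex set containing $(y^*,v^*)$. Since $\alpha=m/L^2$, the new squared distance is at most
\[
(1-2\alpha m+\alpha^2L^2)E^2=(1-2\theta)E^2\le(1-\theta)^2E^2 .
\]
Moving $x$ shifts $(y^*,v^*)$ by at most $L\|x^+-x\|$. This proves (ii).

Let $\varrho=\|x^+-x\|=\gamma\|\G(x,G^x)\|$. By (ii) and convexity of the square, $E(z^+)^2\le(1-\theta)E^2+L^2\varrho^2/\theta$. The projection satisfies $\ip{G^x}{x^+-x}\le-\varrho^2/\gamma$, so
\[
F(x^+)-F(x)\le-\frac{\varrho^2}{\gamma}+LE\varrho+\frac L2\varrho^2
\le-\frac{\varrho^2}\gamma+\frac\theta2E^2+\frac{L^2}{\theta}\varrho^2 .
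\]
Now $\gamma\le\alpha^2/8=\theta/(4L^2)$. Hence $F+E^2$ decreases by at least $\theta E^2/2+\varrho^2/(2\gamma)\ge c\,\mathcal C(z)$.
\end{proof}

\begin{lemma}\label{lem:mix}
For $i=0,1$, let $(f^i,g^i)$ be a regular pair with inner solution $y^i$, Jacobian $J^i$ and objective $F^i$. Let $q_0,q_1\ge0$ have sum $1$, and let $F$ be the objective of $\sum_iq_i(f^i,g^i)$. Put $\Xi=F-q_0F^0-q_1F^1$. For all $x\in\X$ and $u\in\R^{d_1}$, with $\ell=\|y^0(x)-y^1(x)\|$,
\[
|\Xi(x)|\le Cq_0q_1\ell,\qquad
|\ip{\nabla\Xi(x)}u|\le Cq_0q_1\big(\ell\|u\|+\|(J^0(x)-J^1(x))u\|\big).
\]
\end{lemma}

\begin{proof}
Let $y$ and $J$ be the inner solution of the mixture and its Jacobian, at $x$. At $y^i$, the mixed inner gradient is $q_{1-i}\nabla_yg^{1-i}(x,y^i)$. Strong convexity therefore gives
\begin{equation}\label{eq:yy}
\|y-y^i\|\le\kappa q_{1-i}\ell .
\end{equation}
Since $\Xi=\sum_iq_i\,[f^i(x,y)-f^i(x,y^i)]$, the first bound follows.

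Put $A_i=\nabla^2_{yy}g^i(x,y)$, $B_i=\nabla^2_{xy}g^i(x,y)^\top$ and $\mathcal E_i=A_iJ^i+B_i$. The matrix $\mathcal E_i$ would vanish if $A_i$ and $B_i$ were evaluated at $y^i$. So~\eqref{eq:yy} gives $\|\mathcal E_i\|\le Cq_{1-i}\ell$. The equation $\sum_iq_i(A_iJ+B_i)=0$ can be rewritten as
\[
(q_0A_0+q_1A_1)(J-J^i)=q_{1-i}A_{1-i}(J^{1-i}-J^i)-q_0\mathcal E_0-q_1\mathcal E_1 .
\]
The matrix $q_0A_0+q_1A_1$ has inverse of norm at most $1/\mu_g$. Hence
\begin{equation}\label{eq:JJ}
\|(J-J^i)u\|\le Cq_{1-i}\big(\ell\|u\|+\|(J^0-J^1)u\|\big).
\end{equation}
By the chain rule,
\[
\ip{\nabla\Xi}u=\sum_iq_i\Big[\ip{\nabla f^i(x,y)-\nabla f^i(x,y^i)}{(u,J^iu)}+\ip{\nabla_yf^i(x,y)}{(J-J^i)u}\Big].
\]
Apply~\eqref{eq:yy} to the first term and~\eqref{eq:JJ} to the second.
\end{proof}

We now apply this to the window. Put $p=1/W$ and
\[
a_t=\sup_\X|F_t-F_{t-1}|,\quad h_t=\sup_\X\|y_t^*-y_{t-1}^*\|,\quad
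S_t=\min\Big\{D,\sum_{j=0}^{w-1}\eta^jh_{t-j}\Big\},\quad \epsilon_t=(1-p)S_t .
\]
Our conventions give $a_1\le Q$, $h_1=0$, and $a_t=h_t=0$ for $t\le0$. Cauchy--Schwarz gives $\sum_tS_t^2\le W^2H$. So, if $\Delta<W$,
\begin{equation}\label{eq:eps}
\sum_{t=1}^T\epsilon_t^2\le\min\{TD^2,(W-1)^2H\}=T\Delta^2,\qquad \sum_{t=1}^T\epsilon_t\le T\Delta .
\end{equation}

For $w\ge2$, define probability vectors $\nu_t$ and $\rho_t$ by
\[
\pi_t=(1-p)\nu_t+p\one_t=(1-p)\nu_{t+1}+p\rho_t .
\]
Thus $\nu_t$ gives mass $\eta^i/(W-1)$ to round $t-i$ for $1\le i<w$. The vector $\rho_t$ gives mass $\eta^i-\eta^{i+1}$ to round $t-i$ for $0\le i\le w-2$, and mass $\eta^{w-1}$ to round $t-w+1$. Also $\widetilde\pi_t=(1-p)\nu_t+p\one_{t-1}$. With the notation $\Xi[q,q']=F_{(1-p)q+pq'}-(1-p)F_q-pF_{q'}$, we obtain
\begin{align}
\hF_t-\tF_t&=p(F_t-F_{t-1})+\Xi[\nu_t,\one_t]-\Xi[\nu_t,\one_{t-1}],\label{eq:d1}\\
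\tF_{t+1}-\hF_t&=p(F_t-F_{\rho_t})+\Xi[\nu_{t+1},\one_t]-\Xi[\nu_{t+1},\rho_t].\label{eq:d2}
\end{align}
For $w=1$ we set $\rho_t=\one_t$ and omit every term involving $\nu$. Both identities remain true.

\begin{lemma}\label{lem:spread}
For $q\in\{\nu_t,\nu_{t+1},\rho_t,\one_{t-1}\}$ we have $\|y_q^*-y_t^*\|\le\kappa S_t$ on $\X$. Moreover,
\[
|F_{\rho_t}-F_t|\le\min\Big\{2Q,\sum_{j=0}^{w-1}\eta^ja_{t-j}\Big\}+C\epsilon_t .
\]
\end{lemma}

\begin{proof}
For any probability vector $q$, evaluate its inner gradient at $y_t^*$. Strong convexity gives
\begin{equation}\label{eq:yq}
\|y_q^*-y_t^*\|\le\kappa\sum_sq_s\|y_s^*-y_t^*\| .
\end{equation}
If $q$ is supported on rounds up to $t$, telescoping bounds the last sum by $\sum_{j\ge0}h_{t-j}\,q\{s<t-j\}$. The sum is also at most $D\,q\{s<t\}$. For each of the four vectors, $q\{s<t-j\}$ is at most $\eta^j$, and it vanishes for $j\ge w$. This proves the first claim.

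The second claim is trivial for $w=1$. For $w\ge2$ and $q=\rho_t$, the tails are at most $\eta^{j+1}$. Hence $\sum_sq_s\|y_s^*-y_t^*\|\le\eta S_t\le2\epsilon_t$, where we used $1-p\ge\eta/(1+\eta)$. Together with~\eqref{eq:yq}, this gives
\[
\Big|F_q-\sum_sq_sF_s\Big|\le L_{f,0}\sum_sq_s\|y_q^*-y_s^*\|\le C\epsilon_t .
\]
The same telescoping and Assumption~\ref{a3} bound $\sum_sq_s|F_s-F_t|$ by the stated minimum.
\end{proof}

\begin{lemma}\label{lem:move}
If $\Delta<W$, then $\sum_{t=1}^T\sup_\X|\tF_{t+1}-\tF_t|\le C\,\mathcal U$.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:mix} and~\ref{lem:spread}, each $\Xi$ in~\eqref{eq:d1} and~\eqref{eq:d2} has absolute value at most $Cp\epsilon_t$. Adding the two identities gives
\[
|\tF_{t+1}-\tF_t|\le2p\min\Big\{2Q,\sum_{j=0}^{w-1}\eta^ja_{t-j}\Big\}+Cp\epsilon_t .
\]
The first terms sum to at most $2\min\{2QT/W,\,Q+V\}$. By~\eqref{eq:eps}, the others sum to at most $CT\Delta/W$.
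\end{proof}

\begin{lemma}\label{lem:forecast}
Let $\Lambda=W$, or let $\Lambda=1$ and $\X=\R^{d_1}$. For all $1\le t\le T$ and $x\in\X$,
\[
\|\G(x,\nabla\hF_t(x))\|^2\le5\|\G(x,\nabla\tF_t(x))\|^2+C\omega_t,\qquad
\omega_t:=\frac{\min\{1,\Lambda(a_t+\epsilon_t)\}+\epsilon_t^2}{W^2}.
\]
\end{lemma}

\begin{proof}
Put $\xi=\nabla\hF_t(x)-\nabla\tF_t(x)$, and consider the vector-valued map
\[
\varphi=\big(F_t-F_{t-1},\ (1-p)(y^*_{\nu_t}-y_t^*),\ (1-p)(y^*_{\nu_t}-y_{t-1}^*)\big).
\]
Its Jacobian $\varphi'$ has norm at most $C$ and is $C$-Lipschitz. By Lemma~\ref{lem:spread}, $\|\varphi\|\le C(a_t+\epsilon_t)$ on $\X$. Identity~\eqref{eq:d1} and Lemma~\ref{lem:mix} give
\begin{equation}\label{eq:xi}
|\ip\xi u|\le Cp\big(\|\varphi'(x)u\|+\epsilon_t\|u\|\big)\qquad\text{for all }u .
\end{equation}
If $\tau>0$ and $x+\tau u\in\X$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\|\varphi'(x)u\|\le C\big((a_t+\epsilon_t)/\tau+\tau\|u\|^2\big).
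\end{equation}

Let $x+u\in\X$ and $\zeta\in(0,1]$. The choice $\tau=\zeta W/\Lambda$ is allowed in both cases of the lemma. It yields
\[
p\|\varphi'(x)u\|\le C\big(\zeta\|u\|^2+p^2\Lambda(a_t+\epsilon_t)/\zeta\big).
\]
Since $\varphi'$ is bounded, we also have $p\|\varphi'(x)u\|\le C(\zeta\|u\|^2+p^2/\zeta)$. Finally, $p\epsilon_t\|u\|\le\zeta\|u\|^2+p^2\epsilon_t^2/\zeta$. So~\eqref{eq:xi} implies, for a constant $C_1$ independent of $\zeta$,
\begin{equation}\label{eq:xi2}
|\ip\xi u|\le C_1\big(\zeta\|u\|^2+\omega_t/\zeta\big)\qquad\text{whenever }x+u\in\X .
\end{equation}

Take $u_1=-\gamma\G(x,\nabla\hF_t(x))$ and $u_2=-\gamma\G(x,\nabla\tF_t(x))$. Both $x+u_1$ and $x+u_2$ lie in $\X$. Projections are firmly nonexpansive, so
\[
\tfrac12\|u_1\|^2-\|u_2\|^2\le\|u_1-u_2\|^2\le\gamma\ip\xi{u_2-u_1}
\le\gamma C_1\big(\zeta\|u_1\|^2+\zeta\|u_2\|^2+2\omega_t/\zeta\big).
\]
Choosing $\zeta=\min\{1,1/(4\gamma C_1)\}$ proves the lemma.

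Now suppose that $\X$ has diameter at most $R$ and contains a ball of radius $R'$. Every vector of norm $R'$ is a difference of two vectors in $\X-x$. If $0<a_t+\epsilon_t\le1$, apply~\eqref{eq:taylor} to both of them with $\tau=\sqrt{a_t+\epsilon_t}$. This gives $\|\varphi'(x)\|^2\le C_{R,R'}\min\{1,a_t+\epsilon_t\}$, a bound that is immediate in the remaining cases. Hence~\eqref{eq:xi2}, and with it the lemma, holds with $\Lambda=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:up}}\label{sec:up}

We analyze general $K$ and $\delta$, and specialize at the end.

\textbf{Step 1: The regret.} If $\Delta=W$, then $\Rate_\Lambda\ge T$. In that case~\eqref{eq:general} follows from $\|\nabla\hF_t\|\le L$. So assume $\Delta<W$.

Let $\bar x_t$ be the $x$-part of the state $z$ at the start of round $t$. After the while loop, $E(z^0)\le\delta/m$. Sum Lemma~\ref{lem:step}(iii) over the $K$ joint steps. By the choice of $x_{t+1}$ and part (i) of that lemma,
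\[
cK\,\|\G(x_{t+1},\nabla\tF_{t+1}(x_{t+1}))\|^2\le\tF_{t+1}(\bar x_t)-\tF_{t+1}(\bar x_{t+1})+\delta^2/m^2 .
\]
Since $\tF_1\equiv0$,
\begin{align*}
\sum_{t=1}^T\big[\tF_{t+1}(\bar x_t)-\tF_{t+1}(\bar x_{t+1})\big]
&=\sum_{t=1}^T(\tF_{t+1}-\tF_t)(\bar x_t)-\tF_{T+1}(\bar x_{T+1})\\
&\le2\sum_{t=1}^T\sup_\X|\tF_{t+1}-\tF_t| .
\end{align*}
Lemma~\ref{lem:move} therefore gives
\[
\sum_{t=1}^T\|\G(x_t,\nabla\tF_t(x_t))\|^2\le C(\mathcal U+\delta^2T)/K .
\]
Next, $\omega_1\le1/W^2$ and $\sum_{t\ge2}a_t\le V$. With~\eqref{eq:eps}, these give $\sum_t\omega_t\le\Rate_\Lambda$. Lemma~\ref{lem:forecast} now proves~\eqref{eq:general}.

\textbf{Step 2: The number of passes.} Since $v\in\mathcal V$, we have $\|G^x\|\le C$. So a joint step moves $x$ by at most a constant. By Lemma~\ref{lem:step}(ii), $E(z^K)\le\delta/m+C/\theta\le C$ at the end of every round.

Any two inner solutions $y_s^*(x)$ and $y_t^*(x)$ are within $D'=\min\{D,\sqrt{TH}\}$ of each other. By~\eqref{eq:yq}, changing the forecast moves $y^*$ by at most $2\kappa D'$. It moves $v^*$ by at most the diameter of $\mathcal V$. Each while loop thus starts with $E\le C(1+D')$. By Lemma~\ref{lem:step}(i) and (ii), it ends within $O(\log((2+D')/\delta))$ passes. The rest of the round takes at most $K+1$ passes.

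\textbf{Step 3: The parameters.} Because $\Delta\le W$,
\[
\mathcal U\le1+\min\{V,T\}+\min\{T\Delta,T\}\le2W^2\Rate_1\le2W^2\Rate_\Lambda .
\]
Substituting $K=\lceil W^2\rceil$ and $\delta=T^{-1/2}$ completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:low}}\label{sec:low}

Fix $\Lambda\in\{1,W\}$. The quantity $W^2\Rate_\Lambda$ is at most the sum of
\begin{equation}\label{eq:four}
1,\qquad\min\{T,\Lambda V\},\qquad T\min\{1,\Lambda\Delta\},\qquad T\Delta^2 .
\end{equation}
For each nonzero term, we construct a random admissible instance whose expected regret is at least $c/W^2$ times that term. The instance is drawn independently of the learner. Taking the largest term, and then one realization of its instance, proves the theorem.

Throughout, $c_0\le1/16$ is a positive constant. All functions multiplied by $c_0$ below have first and second derivatives bounded by absolute constants. Since $L_{g,1}\ge2\mu_g$, Assumptions~\ref{a1}--\ref{a3} hold once $c_0$ is small enough.

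\textbf{Step 1: The constant term.} Take $\X=\R$, $g_t=\mu_g\|y\|^2/2$ and $f_t=c_0\cos(x+\theta)$ for all $t$, with $\theta$ uniform on $[0,2\pi]$. Then $\hF_1=F_1/W$, so the first round costs $c_0^2/(2W^2)$ in expectation. If $T\le2$, all terms in~\eqref{eq:four} are $O(1)$ and the proof is complete. From now on, $T\ge3$.

\textbf{Step 2: A small map with a large derivative.} Given $\epsilon>0$, let $\lambda^2=\min\{1,\Lambda\epsilon\}$. Define $\phi:\X\to\R^2$ by
\[
\begin{array}{lll}
\X=\R, & \phi(x)=\lambda^2\big(\cos(x/\lambda),\sin(x/\lambda)\big), & \text{if }\Lambda=1,\\[2pt]
\X=[-\lambda/W,\lambda/W], & \phi(x)=(\lambda x,0), & \text{if }\Lambda=W>1 .
\end{array}
\]
In both cases $\|\phi\|\le\min\{1,\epsilon\}$ and $\|\phi'\|,\|\phi''\|\le1$. We claim that for all $x\in\X$ and $|B|\le1$, some $\sigma\in\{\pm\mathbf e_1,\pm\mathbf e_2\}$ satisfies
\begin{equation}\label{eq:sign}
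\Big|\G\Big(x,\frac BW\ip\sigma{\phi'(x)}\Big)\Big|^2\ge c\,\frac{B^2\lambda^2}{W^2}.
\end{equation}
In the first case, one coordinate of $\phi'(x)$ has absolute value at least $\lambda/\sqrt2$. In the second case, choose $\sigma=\pm\mathbf e_1$ so that the step points to the farther endpoint. Then $|\G|\ge\min\{|B|,1/\gamma\}\lambda/W$.

For odd $t\ge1$, draw $\sigma_t$ independently and uniformly from $\{0,\pm\mathbf e_1,\pm\mathbf e_2\}$, and set $\sigma_{t+1}=-\eta\sigma_t$. Put $\sigma_s=0$ for $s\le0$. If $s$ is odd and both $s$ and $s+1$ lie in the window, then
\[
\pi_{t,s}\sigma_s+\pi_{t,s+1}\sigma_{s+1}=0 .
\]
For odd $t$, the unpaired rounds in the window are $t$ and, if $w$ is even, $t-w+1$. Let $\mathcal A_t$ be the event $\{\sigma_{t-w}=0\}$ if $w$ is even, and the sure event otherwise. It has probability at least $1/5$, and $\sigma_t$ is independent of $(\mathcal A_t,x_t)$.

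Suppose that on $\mathcal A_t$ we have $\hF_t=(B/W)\ip{\sigma_t}\phi$, for a deterministic $|B|\le1$. Then~\eqref{eq:sign} gives
\begin{equation}\label{eq:round}
\mathbb E\,|\G(x_t,\hF_t'(x_t))|^2\ge\frac c{25}\cdot\frac{B^2\min\{1,\Lambda\epsilon\}}{W^2}.
\end{equation}

\textbf{Step 3: The term in $V$.} Use Step~2 with $\epsilon=V/T$, and set
\[
f_t=c_0\ip{\sigma_t}{\phi(x)},\qquad g_t=\frac{\mu_g}2\|y\|^2 .
\]
Then $V_T\le2c_0\epsilon T\le V$ and $y_t^*\equiv0$. For every odd $t$, inequality~\eqref{eq:round} applies with $B=c_0$. Summing gives the second term of~\eqref{eq:four}.

If $w=1$, then $\Delta=0$ and the proof is complete. From now on, $w\ge2$ and $\eta\ge1/2$.

\textbf{Step 4: A slow sequence that departs from its window average.} Since $W(1-\eta)\le1$, Bernoulli's inequality gives
\begin{equation}\label{eq:bern}
\eta^j\ge1-j/W\qquad(j=0,1,2,\dots).
\end{equation}
Let $n=\lceil W/8\rceil$. Every age $j\le2n-1$ lies in the window and has $\eta^j\ge1/2$. Indeed, $n=1$ if $W\le8$, and $2n-1\le W/2$ otherwise. Define
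\[
b_{2k+1}=b_{2k+2}=\mathrm{dist}(k,2n\mathbb Z)/n\quad(k\ge0),\qquad b_s=0\quad(s\le0).
\]
Then $0\le b_s\le1$ and $|b_s-b_{s-1}|\le8/W$.

Call $t$ \emph{good} if $t=2(2nj+i)+1$ for integers $j\ge0$ and $399n/400\le i\le n$. Each peak $t=2n(2j+1)+1$ ends a group of at least $n/400$ good rounds. The first peak is at most $T$, because $T\ge\max\{3,W\}$. If there are $N\ge1$ peaks up to $T$, then $T\le2n(2N+1)\le6nN$. So at least $T/2400$ rounds are good.

Fix a good $t$, with $j$ as above. Consider the rounds $s=2(2nj+i')+2$ with $0\le i'\le n/2$. There are at least $n/2$ of them. They have $b_s\le1/2$ and ages in $[1,2n-1]$, so their total weight is at least $n/(4W)\ge1/32$. Every round has $b_t-b_s\ge-1/400$. Hence, for arbitrary multipliers $m_s\in[1,2]$,
\begin{equation}\label{eq:gap}
2\ge\sum_s\pi_{t,s}m_s(b_t-b_s)\ge\frac1{32}\cdot\frac{199}{400}-\frac2{400}\ge\frac1{100},
\qquad\sum_{s\ge1}\pi_{t,s}\ge\frac1{32}.
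\end{equation}

\textbf{Step 5: The term linear in $\Delta$.} Use Step~2 with $\epsilon=\Delta$, and set
\[
g_t=\frac{\mu_g}2\|y-c_0b_t\phi(x)\|^2,\qquad f_t=c_0\ip{\sigma_t}{y-c_0b_t\phi(x)} .
\]
Then $y_t^*=c_0b_t\phi$ and $F_t\equiv0$, so $V_T=0$. The inner solutions have diameter at most $2c_0\Delta\le D$. Also $H_{2,T}\le T(8c_0\Delta/W)^2\le H$.

With $\widehat b_t=\sum_s\pi_{t,s}b_s$, the inner solution of the window is $c_0\widehat b_t\phi$. Hence
\[
\hF_t=c_0^2\sum_s\pi_{t,s}(\widehat b_t-b_s)\ip{\sigma_s}\phi .
\]
The sequence $b$ is constant on pairs, so the pairs still cancel. For good $t$, inequality~\eqref{eq:round} applies with $B=c_0^2(\widehat b_t-b_t)$. By~\eqref{eq:gap}, $|B|\ge c_0^2/100$. Summing over the good rounds gives the third term of~\eqref{eq:four}.

\textbf{Step 6: The term quadratic in $\Delta$.} Here the inner solutions are predictable, but their curvatures are not. Take $\X=\R$. Draw $m_{t,k}$ uniformly from $\{1,2\}$ and $\theta_k$ uniformly from $[0,2\pi]$, all independently, for $t\ge1$ and $k=1,2$. Put $m_{s,k}=m_{1,k}$ for $s\le0$. Define
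\begin{gather*}
g_t=\frac{\mu_g}2\sum_{k=1}^2m_{t,k}\big([y]_k-c_0\Delta b_t\big)^2,\qquad
f_t=c_0\big[\chi(x,y)-\chi(x,y_t^*)\big],\\
\chi(x,y)=\sin([y]_1+\theta_1)\sin x-\sin([y]_2+\theta_2)\cos x .
\end{gather*}
The point $y_t^*=c_0\Delta b_t(1,1)$ is deterministic and does not depend on $x$. Again $F_t\equiv0$. The diameter is at most $\sqrt2c_0\Delta\le D$, and $H_{2,T}\le2T(8c_0\Delta/W)^2\le H$.

Fix a good $t$. Condition on the phases, the earlier curvatures and the learner's randomness, which together fix $x_t$. Coordinate $k$ of the inner solution of the window is
\[
Y_k=c_0\Delta\Big(b_t-\frac{\sum_{s<t}\pi_{t,s}m_{s,k}(b_t-b_s)}{\sum_{s<t}\pi_{t,s}m_{s,k}+m_{t,k}/W}\Big).
\]
The numerator lies in $[1/100,2]$ by~\eqref{eq:gap}, and the denominator lies in $[1,2]$. So $Y_1$ and $Y_2$ are conditionally independent, and $Y_k$ takes two equally likely values $\bar Y_k\pm\ell_k/2$, where
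\[
\frac{c_0\Delta}{400W}\le\ell_k\le\frac{2c_0\Delta}W\le1 .
\]
Up to an additive term fixed by the conditioning,
\[
\hF_t'(x_t)=c_0\Big(\sum_{s\ge1}\pi_{t,s}\Big)\big[\sin(Y_1+\theta_1)\cos x_t+\sin(Y_2+\theta_2)\sin x_t\big].
\]
Since $\cos^2x_t+\sin^2x_t=1$, its conditional variance is at least
\[
(c_0/32)^2\min_{k=1,2}\ \cos^2(\bar Y_k+\theta_k)\sin^2(\ell_k/2).
\]
The phases are independent of $(\bar Y_1,\bar Y_2)$. With probability $1/4$, both squared cosines are therefore at least $1/2$. Thus $\mathbb E\,|\hF_t'(x_t)|^2\ge c\Delta^2/W^2$. Summing over the good rounds gives the last term of~\eqref{eq:four}.\qed

\section{Proofs of Section~\ref{sec:4}}

Theorem~\ref{thm:upK} was proved in Steps 1 and 2 of Section~\ref{sec:up}. It remains to prove the lower bound.

\subsection{Preliminary Lemma}

The following lemma is a rescaling of the deterministic lower bound of Carmon et al.~\cite{carmon}.

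\begin{lemma}\label{lem:chain}
Let $N\ge1$ and $\epsilon\in(0,1]$. Consider a deterministic procedure that produces points in $\R^{2N}$, and sees the value and all derivatives of a function at each point produced. There is a smooth function $\psi$ with $|\psi|\le\epsilon$ and $\|\nabla\psi\|,\|\nabla^2\psi\|\le1$ such that, when the procedure is run on $\psi$, its first $N$ points satisfy $\|\nabla\psi\|^2\ge c\epsilon/N$.
\end{lemma}

\begin{proof}
Carmon et al.\ \cite[Section~4]{carmon} consider
\[
\bar f(u)=\sum_{j=1}^N\big[\Psi(-u_{j-1})\Phi(-u_j)-\Psi(u_{j-1})\Phi(u_j)\big],\qquad u_0:=1 .
\]
Here $\Phi(s)=\sqrt e\int_{-\infty}^se^{-r^2/2}dr$, and $\Psi(s)=\exp(1-(2s-1)^{-2})$ for $s>1/2$, with $\Psi(s)=0$ otherwise. They prove that $\|\nabla\bar f(u)\|>1$ whenever $|u_N|<1$.

The functions $\Psi$ and $\Phi$ and their first two derivatives are bounded, and $\nabla^2\bar f$ is tridiagonal. So $|\bar f|\le CN$, $\|\nabla\bar f\|\le C\sqrt N$ and $\|\nabla^2\bar f\|\le C$. Put $\psi(x)=c\lambda^2\bar f(U^\top x/\lambda)$, where $\lambda^2=\epsilon/N$ and $U$ has $N$ orthonormal columns.

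When the $j$th point is produced, choose column $j$ orthogonal to the earlier columns and to the first $j$ points. Near the $j$th point, the summands of index greater than $j$ vanish. The answer there is thus determined by the columns already chosen. All of the first $N$ points are orthogonal to the last column, which proves the gradient bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lowK}}

\textbf{Step 1: Phases.} As in~\cite{guan,jia}, we give each period of time its own coordinates. Use $P$ phases of $M$ rounds each, with $T/2\le PM\le T$. Any remaining rounds repeat the last problem. Put $N=5KM$. Phase $k$ has a block $x^{(k)}\in\R^{2N}$ of outer variables and a function $\psi_k(x^{(k)})$, which appears in no other phase.

Choose the functions in order. Once the earlier phases are fixed, the $k$th blocks of the learner's queries and decisions in phase $k$ form a procedure as in Lemma~\ref{lem:chain}. Let $\psi_k$ be the function given by that lemma.

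There are at most $2KPM$ passes. So at least $P/2$ phases contain at most $4KM$ passes. In such a phase, every decision is among the first $N$ points. Suppose that, in at least $M/3$ rounds of each phase $k$, the part of $\hF_t$ depending on $x^{(k)}$ is $B_t\psi_k(x^{(k)})$ with $B_t\ge c$. Then
\begin{equation}\label{eq:phase}
\Reg_w(T)\ge\frac P2\cdot\frac M3\cdot\frac{c\epsilon}{N}=\Omega\Big(\frac{P\epsilon}{K}\Big).
\end{equation}
We give two constructions with this property, with $c_0\le1/16$ as in Section~\ref{sec:low}.

\textbf{Step 2: The first term.} Take $\epsilon=1$, $P=\lfloor\min\{1+V,T/W\}\rfloor$ and $M=\lfloor T/P\rfloor\ge W/2$. In phase $k$, set $f_t=c_0\psi_k(x^{(k)})$ and $g_t=\mu_g\|y\|^2/2$. Then $V_T\le2c_0(P-1)\le V$ and $y_t^*\equiv0$.

In the second half of a phase, the latest $\lceil W/4\rceil$ rounds all belong to that phase. By~\eqref{eq:bern}, $B_t\ge3c_0/16$. So~\eqref{eq:phase} gives regret $\Omega(\min\{1+V,T/W\}/K)$.

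\textbf{Step 3: The second term.} If $W<8$, this term is $O(\Rate_1)$ and Theorem~\ref{thm:low} applies. So let $W\ge8$ and $\Delta>0$. Take
\[
\epsilon=\min\{1,\Delta\},\qquad n=\lfloor W/8\rfloor\ge W/16,\qquad M=3n,\qquad P=\lfloor T/M\rfloor,\qquad d_2=P .
\]
In phase $k$, set
\[
g_t=\frac{\mu_g}2\big\|y-c_0b_t\psi_k(x^{(k)})\mathbf e_k\big\|^2 .
\]
In the first $n$ rounds of the phase, let $b_t=0$ and $f_t=c_0[y]_k$. In the other $2n$ rounds, let $f_t=0$, and let $b_t$ rise to $1$ and return to $0$ in steps of $1/n$. Then $F_t\equiv0$. The inner solutions have diameter at most $2c_0\epsilon\le D$, and they move by at most $c_0\epsilon/n\le\Delta/W$ per round. The instance is therefore admissible.

The coefficient of $\psi_k$ in $\hF_t$ is
\[
B_t=c_0^2\Big(\sum_{s\text{ in the first third of phase }k}\pi_{t,s}\Big)\Big(\sum_{s\text{ in phase }k}\pi_{t,s}b_s\Big).
\]
Let $t$ lie in the last third of the phase. Since $M\le W/2$, every round $s\le t$ of the phase has weight at least $1/(2W)$, by~\eqref{eq:bern}. The two sums are thus at least $1/32$ and $1/64$. Now~\eqref{eq:phase} gives regret $\Omega(T\min\{1,\Delta\}/(WK))$. Taking the better of the two constructions completes the proof.\qed

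\end{document}
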